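# Complexity of Closed-World Model Checking of Second-Order Hyperproperties Beyond Acyclic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper²LTL extends HyperLTL with quantifiers over sets of traces. Finkbeiner, Frenkel, and Rohde showed that if these sets consist of traces of the model (closed-world semantics), then model checking is decidable on acyclic Kripke structures, and is in EXPSPACE for each fixed formula. For the same semantics, we determine how far decidability extends and what it costs when the formula is part of the input. Both answers depend on the *growth* of the structure, that is, on the number of its trace prefixes of a given length. Model checking on a finite Kripke structure is decidable if and only if its growth is at most linear. This holds both for the full logic and for its fixpoint fragment. On structures of bounded growth, and already on acyclic ones, the full logic is complete for alternating exponential time with polynomially many alternations. On structures of linear growth it is TOWER-complete, while the fixpoint fragment is complete for alternating doubly exponential time with polynomially many alternations. On each remaining structure, model checking is equivalent to truth in first-, second-, or third-order arithmetic, and we determine which.

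## 1 Introduction

Hyperproperties [9] are requirements that compare several executions of a system. Many of them can be written in HyperLTL [8], which equips LTL with trace quantifiers. Others, such as common knowledge, refer to sets of executions. For these, Beutner et al. [3] introduced Hyper²LTL, together with a fragment in which all sets are least fixed points. Model checking is highly undecidable for both logics [3, 14].

Recently, Finkbeiner, Frenkel, and Rohde [12] obtained decidability by restricting the model. They use the closed-world semantics, as we do throughout, and they fix the formula. On acyclic structures, they show that model checking is EXP-complete for the fixpoint fragment, complete for level $k+1$ of the exponential hierarchy for $k$ second-order alternations, and in EXPSPACE in general. On trees the bounds are one exponential lower. They leave open the complexity on acyclic structures when the formula is part of the input. Their results also say nothing about systems that can loop before making a choice.

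In this work, we replace acyclicity by a condition that is necessary and sufficient, and we let the formula vary. Let $g_K(m)$ be the number of length-$m$ prefixes of traces of a finite Kripke structure $K$. This function is bounded, linear, polynomial of degree at least two, or exponential.

**Theorem 1.** *Under the closed-world semantics, the following are equivalent for every finite Kripke structure $K$.*

1. *The set of Hyper²LTL sentences that hold in $K$ is decidable.*
2. *The set of fixpoint sentences that hold in $K$ is decidable.*
3. *$g_K(m)=O(m)$.*

*With both the structure and the formula as input, model checking has the complexities in Table 1.*

| Growth | Fixpoint fragment | $\Sigma_k$-Hyper²LTL | Hyper²LTL |
|---|---|---|---|
| Bounded (Thm. 2) | EXP | $\Sigma^{\mathrm{EXP}}_{k+1}$ | $\mathrm{AEXP_{pol}}$ |
| Linear (Thms. 3, 4) | $\mathrm{2AEXP_{pol}}$ | TOWER | TOWER |
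| Polynomial, degree $\ge2$ (Thm. 5) | first-order arithmetic | $\Sigma^1_{k+1}$ | second-order arithmetic |
| Exponential (Thm. 5) | second-order arithmetic | $\Sigma^2_{k+1}$ | third-order arithmetic |

*Table 1. Each entry is a matching upper and lower bound, and $k$ counts second-order alternations. The lower bounds of the first row hold on acyclic structures. The TOWER lower bounds and those of the last two rows hold on every single structure of that growth.*

The first row answers the question left open in [12]. The class $\mathrm{AEXP_{pol}}$ is contained in EXPSPACE, and our bound also covers cyclic structures with finitely many traces. The second row gives decidability for structures with infinitely many traces. It also separates the two logics unconditionally, since only the fixpoint fragment is elementary there. The last two rows show that no further structure has a decidable model checking problem. We return to fixed formulas in Section 7.

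For an example, take a chain of states with self-loops, labeled $\emptyset,\{a\},\emptyset,\dots$ in turn. With two states the growth is linear, so model checking is decidable. With three states it is quadratic, and the fixpoint fragment is as hard as first-order arithmetic.

**Related Work.** Restrictions on the structure were studied for LTL by Kuhtz and Finkbeiner [17] and for HyperLTL by Bonakdarpour and Finkbeiner [5]. The closest work is [12]. We extend its evaluation procedure in Lemma 4, and we take from it the first two lower bounds of the first row.

Frenkel, Regaud, and Zimmermann [14] showed that over the class of all structures, model checking is equivalent to third-order arithmetic, and to second-order arithmetic for the fixpoint fragment. We reuse their representation of sets of numbers by traces. Our last row shows that these lower bounds hold on every structure of exponential growth.

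The growth rates of regular languages are classical [22]. Automatic structures of polynomial growth are interpretable in the ordered natural numbers with congruences [1, 4]. Our encoding of traces in Section 4 is a one-dimensional, quantitative version of this idea. On that encoding, fixpoint definitions resemble Datalog with one temporal argument [7]. Section 5 borrows two methods from the analysis of Presburger arithmetic: bounding quantifiers [11], and coding information with primes [13]. Berman [2] characterized that theory by alternating doubly exponential time.

## 2 Preliminaries

**Kripke Structures.** A Kripke structure $K=(S,s_0,\delta,L)$ has a finite set of states, an initial state, a total transition relation, and a labeling $L:S\to2^{AP}$. We write $n=|S|$. The set $\mathit{Traces}(K,s)$ contains the label sequences of the infinite paths from $s$, and $T=\mathit{Traces}(K,s_0)$. The letter of $t$ at position $i\ge0$ is $t[i]$, and $t[0,p)$ is its prefix of length $p$. A structure is *acyclic* if its only cycles are self-loops at states with no other successor.

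The following lemma is a form of the classification in [22]. It is proved in the appendix.

**Lemma 1.** *The function $g_K$ is $\Theta(m^d)$ for an integer $d\ge0$, or it is $2^{\Theta(m)}$. The case can be determined in exponential time. Moreover:*

- (a) *The growth is bounded iff $T$ is finite. If it is not exponential, all traces are ultimately periodic.*
- (b) *If it is unbounded, there are words $u,x,v,z$ with $x[0]\ne v[0]$ such that $T$ contains $ux^\omega$ and all $ux^ivz^\omega$.*
- (c) *If it is superlinear, there are words $u,x,v,y,v',z$ with $|x|=|y|=|z|$, $x[0]\ne v[0]$, and $y[0]\ne v'[0]$ such that $T$ contains all $ux^ivy^jv'z^\omega$.*
- (d) *If it is exponential, the words in (c) can be chosen with $|v|=|x|$ and $u\{x,v\}^\omega\subseteq T$.*

**Hyper²LTL.** Formulas are given by
$$\psi::=a_\pi\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi,\qquad
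\varphi::=\exists X.\varphi\mid\forall X.\varphi\mid\exists\pi\in X.\varphi\mid\forall\pi\in X.\varphi\mid\psi .$$
Set variables range over the subsets of $T$, and the constant $\mathfrak G$ denotes $T$. A quantifier-free formula is evaluated as in LTL, with all traces advancing together. The atom $a_\pi$ tests $a$ on the trace assigned to $\pi$. We use $\Diamond$ and $\Box$ as usual, and assume that no variable is bound twice.

As in [12], a sentence is in $\Sigma_k$-Hyper²LTL if its set quantifiers form $k+1$ alternating blocks, the first existential. Trace quantifiers may occur anywhere in the prefix and are not counted. Results for the dual fragments follow by negation.

**Fixpoint Hyper²LTL.** In the fixpoint fragment [3, 12], each set quantifier has the form $(X,\curlyvee,\varphi_{fp})$. Here $\varphi_{fp}$ is a conjunction of *rules*
$$\forall\pi_1\in X_1\dots\forall\pi_k\in X_k.\ \psi_{step}\to\pi_i\triangleright X \qquad (1\le i\le k).$$
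Each $X_j$ is $\mathfrak G$, an earlier set variable, or $X$, and $\triangleright$ denotes membership. The quantifier-free formula $\psi_{step}$ may also mention trace variables bound earlier in the prefix, which we call *parameters*. The quantifier binds $X$ to the least subset of $T$ that satisfies the rules.

**Syntactic Sugar.** In reductions we apply Boolean connectives to quantified formulas. The prenex laws require nonempty ranges. We therefore use only nonempty fixpoint sets, and we let set quantifiers range over nonempty sets. The latter is expressed by $\exists X.\exists\pi\in X$ and $\forall X.\forall\pi\in X$ with $\pi$ unused. Whenever traces represent objects, some trace will represent no object, so the empty set of objects remains available.

**Complexity Classes.** Let $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. A *block* of a computation of an alternating machine is a maximal sequence of existential steps or of universal steps. The class $\Sigma_k^{\mathrm{EXP}}$ is defined by time $\exp_1(\mathrm{poly})$ and $k$ blocks, the first existential. The class $\mathrm{AEXP_{pol}}$ allows polynomially many blocks. With $\exp_2$ in place of $\exp_1$, we obtain $\Sigma_k^{\mathrm{2EXP}}$ and $\mathrm{2AEXP_{pol}}$.

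Reductions are polynomial-time for these classes, elementary for TOWER [20], and computable many-one for undecidable problems. In Table 1, $\Sigma^i_k$ stands for truth of arithmetic sentences with $k$ blocks of quantifiers of order $i+1$, the first existential, followed by quantifiers of lower order.

**Arithmetic.** We use the following published results.

- **(F1)** Addition and multiplication are first-order definable from order and divisibility, on the positive integers [19] and uniformly on their finite initial segments [18].
- **(F2)** They are uniformly first-order definable on $\{0,\dots,B\}$ from order and the predicate $\mathrm{BIT}(i,j)$, which says that bit $i$ of $j$ is 1 [15, Thm. 1.17].
- **(F3)** There is a constant $\kappa$ such that, for all $i\ge1$, some prime lies strictly between $(i+\kappa)^3$ and $(i+\kappa+1)^3$ [16].

For a bit string $w=w_1\cdots w_{|w|}$, let $I_b=\{j\mid w_j=b\}$, and let $\mathfrak A(B,w)$ be the relational structure $(\{1,\dots,B\},<,+,\times,I_0,I_1)$. The next lemma is the usual encoding of computations in monadic second-order logic (MSO), cf. [10]. Its proof is also in the appendix.

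**Lemma 2.** *Let $h\in\{1,2\}$ and let $\nu$ be a polynomial. Suppose that $\mathcal L$ is accepted in alternating time $\exp_h(\mathrm{poly})$ with $\nu(|w|)$ blocks. Then there are a polynomial $p$ and polynomial-time computable MSO sentences $\theta_w$, depending only on $\nu(|w|)$, such that for every $B\ge\exp_h(p(|w|))$,*
$$w\in\mathcal L\iff\mathfrak A(B,w)\models\theta_w .$$

**Problem Statement.** MC[*logic*, *class*] asks whether $K\models\varphi$, given a structure $K$ from the class and a sentence $\varphi$ of the logic. The classes Bounded and Linear consist of the structures with that growth. Unless stated otherwise, we measure complexity in $|K|+|\varphi|$.

## 3 The Complexity of MC[Hyper²LTL, Bounded]

We first bound the complexity in terms of the number of traces, and then prove a matching lower bound.

A *lasso* is a path of distinct states together with a transition from its last state back to one of them. Its trace has the form $uv^\omega$ with $|uv|\le n$. There are at most $n^{n+1}$ lassos.

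**Lemma 3.** *If $\mathit{Traces}(K,s)$ is finite, then every infinite path from $s$ has the same trace as the lasso closed by its first repeated state.*

*Proof.* Write the trace as $uvt$, where $v$ labels the first cycle. All words $uv^jt$ are traces from $s$, so two of them coincide. Hence $t=v^dt$ for some $d\ge1$, and $t=v^\omega$. ∎

**Lemma 4.** *Let $K$ have $N<\infty$ traces. Then $K\models\varphi$ can be decided in time $(|K|N)^{O(|\varphi|)}$ by a deterministic machine if $\varphi$ is a fixpoint sentence, and by an alternating machine with $k+1$ blocks, the first existential, if $\varphi$ is in $\Sigma_k$-Hyper²LTL. The latter holds uniformly in $k$.*

*Proof.* We first list $T$. Two lasso traces that agree on the first $n+n^2$ positions are equal. We enumerate the trace prefixes up to that length breadth first, keeping one path for each prefix and each possible last state. There are at most $N$ prefixes of each length. By Lemma 3, we obtain one lasso per trace in time polynomial in $|K|$ and $N$.

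A tuple of $r$ lassos is jointly periodic from position $n$, with period at most $n^r$. We evaluate a quantifier-free formula on it by labeling these at most $n+n^r$ positions with subformulas.

For a fixpoint sentence, we try all values of the trace variables, as in [12]. Each fixpoint is reached within $N$ rounds, and a round examines at most $N^{|\varphi|}$ tuples per rule.

For the full logic, we build a quantified Boolean formula recursively. A quantifier over $X$ becomes $N$ quantifiers over fresh Boolean variables $b_{X,t}$, for $t\in T$. A subformula $\exists\pi\in X.\varphi'$ becomes $\bigvee_{t}(b_{X,t}\wedge\varphi'[t/\pi])$, where $b_{\mathfrak G,t}$ is true. Universal trace quantifiers are treated dually. Quantifier-free formulas are replaced by their truth values.

The result has the stated size, and all its quantifiers occur positively. We move to the front all quantifiers that stem from the first block of set quantifiers, then those from the second, and so on. This leaves $k+1$ blocks. ∎

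### 3.1 Lower bound

**Theorem 2.** *On structures of bounded growth, and also on acyclic structures, model checking is EXP-complete for the fixpoint fragment, $\Sigma^{\mathrm{EXP}}_{k+1}$-complete for $\Sigma_k$-Hyper²LTL, and $\mathrm{AEXP_{pol}}$-complete for Hyper²LTL.*

*Proof.* Lemma 3 gives $N\le n^{n+1}$, so the upper bounds follow from Lemma 4. The first two lower bounds are proved in [12] for fixed formulas on acyclic structures.

Let $\mathcal L\in\mathrm{AEXP_{pol}}$. Apply Lemma 2 with $h=1$, and put $m=p(|w|)+1$ and $B=2^m-1$. The structure has an unlabeled initial state, then $m$ layers of two states labeled $\emptyset$ and $\{a\}$, and finally an unlabeled sink. Consecutive layers are fully connected. Its traces spell the numbers $0,\dots,B$ in binary, least significant bit first. The formulas
$$\Diamond\big(\neg a_\pi\wedge a_{\pi'}\wedge\bigcirc\Box(a_\pi\leftrightarrow a_{\pi'})\big)
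\qquad\text{and}\qquad
\bigvee_{i<m}\big(\text{“}\pi\text{ spells }i\text{”}\wedge\bigcirc^{i+1}a_{\pi'}\big)$$
define order and BIT. The predicates $I_0$ and $I_1$ are explicit disjunctions, and (F2) supplies addition and multiplication.

We translate $\theta_w$ by letting its variables range over the traces other than 0 and over sets of such traces. This yields a sentence of polynomial size that holds iff $w\in\mathcal L$. ∎

## 4 TOWER-completeness of MC[Hyper²LTL, Linear]

Under linear growth, a trace is determined by one natural number and a finite amount of further information. Let $C$ be the set of pairs of lassos, so $|C|\le n^{2n+2}$. A *code* is a pair $(c,p)\in C\times\mathbb N$. If the two lassos of $c$ have traces $t'$ and $t''$, the code *denotes* $t'[0,p)\,t''$. It is *valid* if this word belongs to $T$. A trace may have several codes.

**Lemma 5.** *If $g_K(m)=O(m)$, then every trace of $K$ has a code.*

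*Proof.* Let $\rho$ be a path from $s_0$ with trace $t$. Let $t'=uv^\omega$ be the trace of the lasso closed by its first repeated state. If $t=t'$, we are done. Otherwise, let $p\ge|uv|$ be the first position where $t$ and $t'$ differ, and let $s=\rho[p]$.

Inserting $j$ more turns of the cycle shows that
$$t'[0,p+j|v|)\;t''\in T\qquad\text{for all }j\ge0\text{ and }t''\in\mathit{Traces}(K,s).$$
This word first differs from $t'$ at position $p+j|v|$. There are $\Theta(m)$ values of $j$ for which this position is at most $m$. Hence $g_K(2m)\ge\Theta(m)\cdot g_s(m)$, where $g_s$ counts the prefixes of $\mathit{Traces}(K,s)$.

It follows that $g_s$ is bounded, so $\mathit{Traces}(K,s)$ is finite. By Lemma 3, the suffix of $t$ from position $p$ is the trace of a lasso. ∎

The *marking* of $\bar p=(p_1,\dots,p_r)$ is the infinite word whose letter at position $j$ is $\{i\mid p_i=j\}$. A *finite marking* is any prefix of it that contains all $r$ marks.

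**Lemma 6.** *Given a quantifier-free formula $\psi(\pi_1,\dots,\pi_r)$ and $\bar c\in C^r$, we can construct in exponential time a nondeterministic finite automaton (NFA) with the following language: the finite markings of those $\bar p$ for which all codes $(c_i,p_i)$ are valid and the denoted traces satisfy $\psi$.*

*Proof.* For each $i$, a transducer with at most $2n$ states produces the denoted word from the marking. It follows the first lasso of $c_i$ and switches to the second on reading mark $i$. A copy of $K$ guesses a path with this label sequence.

Take the product of these components with a Büchi automaton of size $2^{O(|\psi|)}$ for $\psi$ [23], and require that each mark occurs exactly once. This is a Büchi automaton of exponential size for the desired infinite markings. To obtain the NFA, declare a state final if all marks have been read and $\emptyset^\omega$ is accepted from it. ∎

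**Lemma 7.** *MC[Hyper²LTL, Linear] is in TOWER. For each fixed sentence it is elementary.*

*Proof.* We translate $\varphi$ into MSO over $(\mathbb N,<)$. A set variable $X$ becomes a tuple of monadic variables $(X_c)_{c\in C}$. It represents the traces denoted by the valid codes $(c,p)$ with $p\in X_c$. By Lemma 5, every subset of $T$ is represented. For $\mathfrak G$, all components are $\mathbb N$.

A quantifier $\exists\pi\in X$ becomes a disjunction over $c\in C$ of quantifiers "there is $p\in X_c$ such that $(c,p)$ is valid". Universal quantifiers are dual. Validity and the quantifier-free part are expressed by describing accepting runs of the automata of Lemma 6.

The resulting sentence has exponential size, and its alternation depth is $O(|\varphi|)$. Büchi's procedure [6] decides it in time bounded by a tower of exponentials of height $O(|\varphi|)$ in that size. ∎

### 4.1 Lower bound

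To obtain hardness on an arbitrary given structure, we cannot add propositions that mark positions. We use the positions where periodicity fails instead.

Take $u$ and $x$ from Lemma 1, and let $\ell=|x|$. A *break* of a trace $t$ is a position $p\ge|u|$ with $t[p]\ne t[p+\ell]$. Let $\mathrm{fst}(t)$ and $\mathrm{lst}(t)$ be the first and last break, if they exist.

**Observation 1.** *For every constant $d\ge0$, quantifier-free formulas express each of the following, including that the values exist:*
$$\mathrm{fst}(\pi)<\mathrm{fst}(\pi'),\quad \mathrm{fst}(\pi')=\mathrm{fst}(\pi)+d,\quad \mathrm{lst}(\pi')=\mathrm{lst}(\pi)+d,\quad \mathrm{fst}(\pi)=d,\quad \mathrm{lst}(\pi)=d.$$

Indeed, put $\mathit{br}_\pi=\bigvee_{a\in AP}\neg(a_\pi\leftrightarrow\bigcirc^\ell a_\pi)$ and $\mathit{end}_\pi=\mathit{br}_\pi\wedge\bigcirc\Box\neg\mathit{br}_\pi$. The first three conditions are expressed by applying $\bigcirc^{|u|}$ to
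$$\begin{gathered}
\neg\mathit{br}_{\pi'}\ \mathcal U\ (\mathit{br}_\pi\wedge\neg\mathit{br}_{\pi'}\wedge\Diamond\mathit{br}_{\pi'}),\\
\Big(\bigwedge_{j<d}\bigcirc^j\neg\mathit{br}_{\pi'}\Big)\wedge\Big((\neg\mathit{br}_\pi\wedge\bigcirc^d\neg\mathit{br}_{\pi'})\ \mathcal U\ (\mathit{br}_\pi\wedge\bigcirc^d\mathit{br}_{\pi'})\Big),\\
\Diamond(\mathit{end}_\pi\wedge\bigcirc^d\mathit{end}_{\pi'}).
\end{gathered}$$
The last two only test $\mathit{br}$ and $\mathit{end}$ at fixed positions.

**Theorem 3.** *MC[Hyper²LTL, Linear] and MC[$\Sigma_k$-Hyper²LTL, Linear], for each $k\ge0$, are TOWER-complete. Hardness holds on every fixed structure of linear growth.*

*Proof.* Containment is Lemma 7. We reduce from satisfiability of first-order sentences over $(\mathbb N,<)$ with unary predicates $P_1,\dots,P_r$, which is TOWER-hard [21, 20].

By Lemma 1(b), $T$ contains $ux^{i+1}vz^\omega$, whose first break is $|u|+i\ell$. The values of $\mathrm{fst}$ on $T$ therefore have order type $\omega$. Let first-order variables range over the traces that have a break, and compare them by $\mathrm{fst}$. Replace $P_i(\pi)$ by $\exists\pi'\in X_i.\,\mathrm{fst}(\pi')=\mathrm{fst}(\pi)$, and prefix the result with $\exists X_1\dots\exists X_r$. The trace $ux^\omega$ has no break and represents no position.

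The resulting $\Sigma_0$ sentence holds in $K$ iff the given sentence is satisfiable. For $k>0$, add vacuous quantifiers. ∎

## 5 $\mathrm{2AEXP_{pol}}$-completeness of MC[Fixpoint, Linear]

For the fixpoint fragment, we avoid the repeated complementation of automata behind Lemma 7. One subset construction handles all fixpoints together. We then bound the range of the trace quantifiers.

Let $K$ have linear growth. Let the prefix of $\varphi$ bind the trace variables $\pi_1,\dots,\pi_r$, in this order, and the sets $X_1,\dots,X_m$. An assignment $\bar t$ to the trace variables determines all sets $X_i(\bar t)$. Each set depends only on the variables that precede it.

**Lemma 8.** *Given $\bar c\in C^r$ and indices $s,i$, we can construct in doubly exponential time an NFA with the following property. If the codes $(c_j,p_j)$ are valid and denote $\bar t$, then it accepts a finite marking of $\bar p$ iff $t_s\notin X_i(\bar t)$.*

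*Proof.* The rules for $X_j$ use only $\mathfrak G,X_1,\dots,X_j$, and only as positive premises. By induction on $j$, the tuple $(X_j(\bar t))_j$ is thus the least tuple of sets that satisfies all rules together.

We claim that $t_s\notin X_i(\bar t)$ iff there are $Y_1,\dots,Y_m\subseteq C\times\mathbb N$ such that:

1. every rule holds when its variables range over valid codes and each $X_j$ is read as $Y_j$;
2. no valid code in $Y_i$ denotes $t_s$.

For one direction, let $Y_j$ contain all codes of members of $X_j(\bar t)$. For the other, condition 1 implies that the trace sets represented by the $Y_j$ satisfy the rules. They therefore contain the sets $X_j(\bar t)$, and condition 2 gives $t_s\notin X_i(\bar t)$.

Write $Y_1,\dots,Y_m$ as $m|C|$ binary tracks next to the marking of $\bar p$. A violation of condition 1 or 2 involves at most $|\varphi|$ additional codes. An NFA with exponentially many states detects it on a finite prefix. The NFA guesses the violated rule or condition and the $C$-components of these codes. It then guesses their positions while reading, checks the tracks at those positions, and runs the appropriate automaton of Lemma 6.

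Determinize this NFA, delete its accepting states, and project away the tracks of the $Y_j$. The resulting automaton has doubly exponential size. It has an infinite run on the marking of $\bar p$ iff suitable sets $Y_j$ exist. Declare a state final if it has an infinite run on $\emptyset^\omega$. ∎

**Lemma 9.** *MC[Fixpoint, Linear] is decidable in alternating doubly exponential time with at most $r+1$ blocks, where $r$ is the number of trace quantifiers in the prefix.*

*Proof.* Since $T$ is nonempty, $\varphi$ is equivalent to $Q_1t_1\in T\dots Q_rt_r\in T.\ \beta$. Here $\beta$ is a Boolean combination of the quantifier-free part of $\varphi$ and conditions $t_s\in X_i(\bar t)$. Replace each quantifier by a quantifier over codes, and move the validity guards into the matrix. The new matrix depends on $\beta$ only when all codes are valid. For each $\bar c$, it is therefore a Boolean combination of conditions recognized by the NFAs of Lemmas 6 and 8.

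Take the disjoint union of all these NFAs, for all $\bar c$. Its number $M$ of states is doubly exponential. Let $P$ be its Boolean transition matrix for the letter $\emptyset$. The powers of $P$ form a semigroup with at most $2^{M^2}$ elements, so $P^e=P^{2e}$ for some $1\le e\le2^{M^2}$.

For tuples $\bar p,\bar p'$ of equal length, put $p_0=p'_0=0$. Write $\bar p\approx_H\bar p'$ if, for all $i,j\ge0$:

- $p_i\equiv p'_i\pmod e$;
- the differences $p_i-p_j$ and $p'_i-p'_j$ are equal, or both exceed $H$, or both are below $-H$.

Suppose that $\bar p\approx_e\bar p'$. Their shortest finite markings have the same sequence of nonempty letters. Corresponding runs of $\emptyset$ have equal lengths, or lengths that are at least $e$ and congruent modulo $e$. Hence the matrix has the same truth value on both tuples.

*Claim. Let $H\ge e$ and $\bar p\approx_{4H}\bar p'$. For every $p\in\mathbb N$ there is $p'\in\mathbb N$ with $p'\le\max_i p'_i+2H$ and $(\bar p,p)\approx_H(\bar p',p')$.*

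If $|p-p_i|\le H$ for some $i$, take $p'=p'_i+p-p_i$. Each difference to an old entry is then either preserved or exceeds $3H$ in absolute value on both sides, with the same sign. Comparing with $p_0$ shows $p'\ge0$.

Otherwise, let $p_i$ be the largest entry below $p$. If some entry lies in $(p_i,p_i+4H]$, again take $p'=p'_i+p-p_i$. If none does, choose $p'\equiv p\pmod e$ in $(p'_i+H,\,p'_i+H+e]$. In both cases, $p'$ lies in the corresponding gap of $\bar p'$, at distance greater than $H$ from all entries. This proves the claim.

By the claim and downward induction on $s$, the truth value of the formula that remains after $s$ quantifiers is invariant under $\approx_{4^{r-s}e}$, for fixed $c_1,\dots,c_s$. Applying the claim with $\bar p'=\bar p$ then shows that the $s$-th quantifier may be restricted to
$$p_s\le 2s\cdot4^r\cdot2^{M^2}.$$
These numbers have doubly exponentially many bits. An alternating machine guesses the $r$ codes and evaluates the NFAs, computing the powers of $P$ by repeated squaring. ∎

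### 5.1 Hardness of MC[Fixpoint, Linear]

We show that a fixpoint can test divisibility of an arbitrary number by a doubly exponential one. A single trace can then store doubly exponentially many bits in the prime factors of a position.

Let $m\ge1$, $W=2^m$, and $B=2^W$. For $q\ge1$, let $\tilde q\in\{1,\dots,B\}$ be congruent to $q$ modulo $B$. On the positive integers, define
$$\mathrm{Div}(q,j)\iff j\ge q\ \text{ and }\ \tilde q\mid j-q .$$

**Lemma 10.** *Given $m$ and a bit string $w$, we can construct in time polynomial in $m+|w|$ a structure $K_{m,w}$ of linear growth with the following property. Every prenex first-order sentence about $(\mathbb N_{>0},<,\mathrm{Div},I_0,I_1)$ translates, in polynomial time and independently of $m$ and $w$, into a fixpoint sentence with the same truth value on $K_{m,w}$.*

*Proof.* We compute Div by an infinite circuit, represent its gates by traces, and evaluate it by a fixpoint.

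*The circuit.* Given $q\ge1$, define two counters modulo $B$ by $a_0=r_0=0$ and
$$a_j=\begin{cases}a_{j-1}+1&\text{if }j\le q,\\a_{j-1}&\text{otherwise,}\end{cases}
\qquad
r_j=\begin{cases}1&\text{if }j>q\text{ and }r_{j-1}=a_{j-1},\\r_{j-1}+1&\text{otherwise.}\end{cases}$$
At time $q$, both equal $\tilde q$ modulo $B$. Afterwards the first is constant and the second cycles through $1,\dots,\tilde q$. Thus $\mathrm{Div}(q,j)$ holds iff $j\ge q$ and $r_j=a_j$.

For $0\le i<W$, let $A(i,j)$ and $R(i,j)$ be bit $i$ of $a_j$ and $r_j$. We use three auxiliary kinds of gates, whose value at index $i=-1$ is read as 1:
$$\begin{gathered}
\hat A(i,j)=\hat A(i-1,j)\wedge A(i,j),\qquad \hat R(i,j)=\hat R(i-1,j)\wedge R(i,j),\\
E(i,j)=E(i-1,j)\wedge\big(A(i,j)\leftrightarrow R(i,j)\big).
\end{gathered}$$
Then $A(i,0)=R(i,0)=0$. For $j>0$, with brackets denoting truth values,
$$\begin{aligned}
A(i,j)&=A(i,j-1)\oplus\big([j\le q]\wedge\hat A(i-1,j-1)\big),\\
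R(i,j)&=\begin{cases}[i=0]&\text{if }j>q\text{ and }E(W-1,j-1),\\R(i,j-1)\oplus\hat R(i-1,j-1)&\text{otherwise.}\end{cases}
\end{aligned}$$
The dependencies are well founded: order the gates by $j$, put $A$ and $R$ first for each $j$, and order the others by $i$. Also, $r_j=a_j$ iff $E(W-1,j)=1$.

*The structure.* For each of the five gate kinds $G$ and each $b\in\{0,1\}$ there is a proposition $G_b$. Let $\langle i\rangle$ be the word of length $m$ in which $\mathit{adr}$ holds everywhere and $\mathit{bit}$ spells $i$, least significant bit first. The traces of $K_{m,w}$ are
$$\tau(G,b,i,j)=\emptyset\,\{G_b\}\,\langle i\rangle\,\emptyset^j\,\{\mathit{mark}\}\,\emptyset^\omega\qquad(0\le i<W,\ j\ge0),$$
their limits without a mark, and the trace $\emptyset^{m+3}\{\mathit{in}_{w_1}\}\cdots\{\mathit{in}_{w_{|w|}}\}\emptyset^\omega$. Using $m$ layers of two states for $\langle i\rangle$ and a self-loop for $\emptyset^j$, we need $O(m+|w|)$ states. The growth is linear.

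Fixed quantifier-free formulas express all the tests on indices that we need:

| Test on $\pi=\tau(G,b,i,j)$ and $\pi'=\tau(G',b',i',j')$ | Formula |
|---|---|
| $i=0$; $\ i=W-1$ | $\Box\neg\mathit{bit}_\pi$; $\ \Box(\mathit{adr}_\pi\to\mathit{bit}_\pi)$ |
| $i'=i$ | $\mathit{same}:=\Box(\mathit{bit}_\pi\leftrightarrow\mathit{bit}_{\pi'})$ |
| $i'=i+1$ | $\bigcirc^2\big((\mathit{bit}_\pi\wedge\neg\mathit{bit}_{\pi'})\,\mathcal U\,(\neg\mathit{bit}_\pi\wedge\mathit{bit}_{\pi'}\wedge\bigcirc\mathit{same})\big)$ |
| $j=0$ | $\Diamond(\mathit{adr}_\pi\wedge\bigcirc\mathit{mark}_\pi)$ |
| $j\le j'$; $\ j'=j+1$ | $\Diamond(\mathit{mark}_\pi\wedge\Diamond\mathit{mark}_{\pi'})$; $\ \Diamond(\mathit{mark}_\pi\wedge\bigcirc\mathit{mark}_{\pi'})$ |

A trace $\tau(G,b,i,j)$ with $j\ge1$ represents the number $j$. The predicate $I_b$ is expressed by $\exists\pi'\in\mathfrak G.\,\Diamond(\mathit{mark}_\pi\wedge(\mathit{in}_b)_{\pi'})$.

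*The fixpoint.* Let the parameter $\alpha$ represent $q$. We define $X_\alpha$ by one rule for each gate kind, each relevant outcome of the tests $i=0$, $j=0$, $j\le q$, and each assignment of values to the input gates in its equation. The rule adds $\tau(G,b,i,j)$ if the tests have these outcomes and $X_\alpha$ contains the traces of the input gates with the assigned values. Here $b$ is the resulting output.

These are finitely many rules, independent of $m$ and $w$. By induction along the dependencies, $\tau(G,b,i,j)\in X_\alpha$ iff $G(i,j)=b$. Hence $\mathrm{Div}(q,j)$ holds iff $j\ge q$ and $\tau(E,1,W-1,j)\in X_\alpha$. The rules for $A(i,0)$ do not mention $\alpha$, so $X_\alpha$ is nonempty for every value of $\alpha$.

To translate a prenex sentence, replace its quantifiers by trace quantifiers. After them, define $X_\alpha$ for each quantified variable $\alpha$. In the matrix, relativize the variables to traces that represent numbers and replace the atoms as described. ∎

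**Theorem 4.** *MC[Fixpoint, Linear] is $\mathrm{2AEXP_{pol}}$-complete.*

*Proof.* Containment is Lemma 9. For hardness, let $\mathcal L\in\mathrm{2AEXP_{pol}}$ and apply Lemma 2 with $h=2$. We work in the first-order structure of Lemma 10.

The number $B$ is definable as the least $q\ge1$ with $\mathrm{Div}(q+1,q+2)$. For $q\le B$ and *every* $j\ge1$, $\mathrm{Div}(q,j)$ says that $q$ divides $j$. By (F1), addition and multiplication on $\{1,\dots,B\}$ are definable.

Let $B'$ be the largest number with $(B'+\kappa+1)^3\le B$. It is definable as well. If $m$ exceeds $p(|w|)$ by a suitable constant, then $B'\ge\exp_2(p(|w|))$. Let a positive integer $j$ stand for the set
$$\big\{\,i\in\{1,\dots,B'\}\ \big|\ \text{some prime strictly between }(i+\kappa)^3\text{ and }(i+\kappa+1)^3\text{ divides }j\,\big\}.$$
All these primes are at most $B$, so membership is first-order definable. The intervals are disjoint, and each contains a prime by (F3). Every subset of $\{1,\dots,B'\}$ is therefore represented by a product of primes.

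Replacing set quantifiers by number quantifiers turns the statement $\mathfrak A(B',w)\models\theta_w$ into a first-order sentence of polynomial size. Lemma 10 turns this into a fixpoint sentence that holds in $K_{m,w}$ iff $w\in\mathcal L$. ∎

## 6 The Complexity on Structures of Superlinear Growth

We now show that decidability fails on every remaining structure, and we determine the degree of undecidability.

**Theorem 5.** *The last two rows of Table 1 are correct. The upper bounds hold with the structure as part of the input. The lower bounds hold on every fixed structure of the respective growth.*

*Proof of the upper bounds.* Under polynomial growth, all traces are ultimately periodic, so they can be coded by numbers. Membership in $T$ and quantifier-free formulas are decidable on these numbers. Trace quantifiers thus become first-order quantifiers, and set quantifiers become second-order ones.

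In general, a trace is coded by a set of numbers, as in [14]. Membership in $T$ and quantifier-free formulas are then arithmetical. Trace quantifiers become second-order quantifiers, and set quantifiers become third-order ones.

In both cases, lower-order quantifiers can be moved behind those of the highest order without changing the alternation pattern of the latter. This uses the choice equivalence $\forall t\,\exists X\,\chi(t,X)\leftrightarrow\exists X'\,\forall t\,\chi(t,X'_t)$ and its dual, where $X'_t$ is the section of $X'$ at $t$ under a definable pairing. This gives the bounds for $\Sigma_k$-Hyper²LTL.

Finally, every rule has finitely many premises, so membership in a fixpoint set is witnessed by a finite derivation. A derivation is coded by a number in the first case and by a set of numbers in the second. Fixpoint sentences therefore need no quantifiers of the highest order. ∎

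### 6.1 Lower bound

Fix $K$ of superlinear growth, and take the words of Lemma 1(c), chosen as in (d) if the growth is exponential. Define breaks as in Section 4.1. For $0\le i\le j$, the set $T$ contains
$$t_{i,j}=u\,x^{i+1}\,v\,y^{j-i}\;y\,v'z^\omega .$$
Its first break is $|u|+i\ell$. Its suffix $yv'z^\omega$ starts at position $|uv|+(j+1)\ell$. There is a break at that position, and there are only finitely many later ones, all determined by the suffix. Hence $\mathrm{lst}(t_{i,j})=e_0+j\ell$ for a constant $e_0$.

We say that a trace $t$ *lies at* $(i,j)\in\mathbb N^2$ if $\mathrm{fst}(t)=|u|+i\ell$ and $\mathrm{lst}(t)=e_0+j\ell$. Every point with $i\le j$ is occupied. Other traces of $K$ may lie at the same points, at other points, or nowhere. The construction below is unaffected by them.

By Observation 1, the following are rules for a set $X$ with parameter $\alpha$.

- **(R1)** Every trace that lies at $(0,0)$ is in $X$.
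- **(R2)** If $\pi\in X$, $\ \mathrm{fst}(\pi')=\mathrm{fst}(\pi)+\ell$, and $\mathrm{lst}(\pi')=\mathrm{lst}(\pi)+\ell$, then $\pi'\in X$.
- **(R3)** If $\pi\in X$, $\ \mathrm{fst}(\pi)=\mathrm{fst}(\alpha)$, $\ \mathrm{fst}(\pi')=|u|+\ell$, and $\mathrm{lst}(\pi')=\mathrm{lst}(\pi)+\ell$, then $\pi'\in X$.

Let $\mathit{Num}$ be the least set satisfying (R1) and (R2), and let $D_\alpha$ be the least set satisfying all three rules. Both contain $t_{0,0}$. The set $\mathit{Num}$ consists of the traces that lie on the diagonal. A trace at $(i,i)$ with $i\ge1$ *represents* the number $i$.

**Lemma 11.**

- (a) *Let $\alpha$ and $\alpha'$ represent $q$ and $j$. Then $q\mid j$ iff some $\pi\in D_\alpha$ satisfies $\mathrm{fst}(\pi)=\mathrm{fst}(\alpha)$ and $\mathrm{lst}(\pi)=\mathrm{lst}(\alpha')$.*
- (b) *Each of $\mathit{Num}$ and $D_\alpha$ is the unique set $X$ satisfying a formula $\mathit{def}(X)$ that has no set quantifiers.*

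*Proof.* (a) Rule (R2) leads from $(i,j)$ to $(i+1,j+1)$, and (R3) leads from $(q,j)$ to $(1,j+1)$. So every member of $D_\alpha$ lies at a point whose coordinates are congruent modulo $q$. A member at $(q,j)$ thus implies $q\mid j$.

Conversely, all points of the sequence
$$(0,0),(1,1),\dots,(q,q),\ (1,q+1),\dots,(q,2q),\ (1,2q+1),\dots$$
are occupied. The rules add the traces at these points one after another.

(b) Let $\mathit{def}(X)$ say that a trace is in $X$ iff one of the relevant rules produces it from $X$. This needs only trace quantifiers, and the least fixed point satisfies it. In any solution, all members have a last break. Moreover, membership of a trace depends only on membership of traces with a smaller last break. By induction on the last break, the solution is unique. ∎

*Proof of the lower bounds of Theorem 5.* By (F1), it suffices to translate prenex sentences over the positive integers with order and divisibility.

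*First-order arithmetic.* We define $\mathit{Num}$ at the start of the prefix. Number variables range over the traces that represent numbers, and we compare them by $\mathrm{fst}$. After all quantifiers of the given sentence, we define $D_\alpha$ for each number variable $\alpha$. Lemma 11(a) expresses divisibility. This reduces first-order arithmetic to the fixpoint fragment on $K$.

*Sets of numbers as sets of traces.* In the full logic, a set of traces represents the set of numbers represented by its members. All sets of positive integers arise, and $t_{0,0}$ represents no number.

By Lemma 11(b), each fixpoint definition can be replaced by either $\exists X.\,\mathit{def}(X)\wedge\cdots$ or $\forall X.\,\mathit{def}(X)\to\cdots$. We quantify $\mathit{Num}$ like the first block of set quantifiers, and the sets $D_\alpha$ like the last block. This adds no alternation. Hence second-order arithmetic reduces to Hyper²LTL on $K$, and $\Sigma^1_{k+1}$ sentences are mapped into $\Sigma_k$-Hyper²LTL.

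*Sets of numbers as traces.* Now let the growth be exponential. A trace $t$ with $t[|u|]=v[0]$ also represents the set
$$\{\,i\ge1\mid t[|u|+i\ell]=v[0]\,\}.$$
Since $u\{x,v\}^\omega\subseteq T$, all sets arise. The number represented by $\alpha$ belongs to the set represented by $\pi$ iff
$$\bigcirc^{|u|}\big(\neg\mathit{br}_\alpha\ \mathcal U\ (\mathit{br}_\alpha\wedge\text{“}\pi\text{ carries the letter }v[0]\text{”})\big).$$
Second-order quantifiers thus become trace quantifiers, and second-order arithmetic reduces to the fixpoint fragment on $K$.

Sets of traces now represent arbitrary families of sets, and $t_{0,0}$ represents no set. A set belongs to the family given by $X$ iff some member of $X$ represents a set with the same elements. This needs only trace quantifiers. Eliminating the fixpoints as before reduces third-order arithmetic to Hyper²LTL on $K$, and maps $\Sigma^2_{k+1}$ sentences into $\Sigma_k$-Hyper²LTL. ∎

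Theorem 1 follows from Lemma 1 and Theorems 2–5.

## 7 Complexity in the Size of the Model

For a fixed formula, the time bound of Lemma 4 is polynomial in $|K|$ and the number of traces. So the upper bounds of [12] for trees extend to every class of structures with polynomially many traces, and those for acyclic structures extend to all structures with finitely many traces. Beyond these classes, we obtain the following.

**Theorem 6.**

1. *On structures of linear growth, model checking each fixed fixpoint sentence is in $\Sigma_k^{\mathrm{2EXP}}$ for some $k$. For each $k\ge1$, it is $\Sigma_k^{\mathrm{2EXP}}$-hard for some fixed fixpoint sentence.*
2. *On structures of linear growth, model checking each fixed Hyper²LTL sentence is elementary. For each $h\ge1$, it is hard for $h$-fold exponential space for some fixed sentence.*
3. *For every $K$ of superlinear growth, there is a fixpoint sentence for which model checking is undecidable on the structures obtained by adding one trace to $K$, using one fresh proposition.*

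*Proof.* 1. Containment is Lemma 9. If the number of blocks is constant, the sentence constructed for Theorem 4 does not depend on $w$.

2\. Containment is Lemma 7. For hardness we use Stockmeyer's counters [21]. Given $w$ and $d\ge1$, take the structure with the traces
$$\emptyset^j\{\mathit{mark}\}\emptyset^{d-1}\{\mathit{mark}'\}\emptyset^\omega\ \ (j\ge1),\qquad\emptyset^\omega,\qquad\emptyset\{\mathit{in}_{w_1}\}\cdots\{\mathit{in}_{w_{|w|}}\}\emptyset^\omega .$$
It has $O(d+|w|)$ states and linear growth. Fixed formulas interpret in it MSO over $(\mathbb N_{>0},<,I_0,I_1)$ with the relation $j'=j+d$, which is $\Diamond(\mathit{mark}'_\pi\wedge\mathit{mark}_{\pi'})$.

If distance $d$ is MSO-definable, so is distance $d2^d$. The formula states that $[j,j')$ can be cut into segments of length $d$ that carry the binary numerals $0,1,\dots,2^d-1$. One set gives the cuts and another gives the bits. Incrementation is checked by comparing positions at distance $d$.

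After $h$ rounds, a fixed formula defines a distance $D\ge\exp_h(d)$. Given a deterministic machine that uses $h$-fold exponential space, choose $d$ polynomial in $|w|$ so that its configurations fit into $D$ cells. A fixed sentence then guesses consecutive configurations of length $D$ and checks that they form an accepting run on $w$.

3\. Section 6.1 translates first-order arithmetic using only that $T$ contains the traces $t_{i,j}$. Given $i\ge1$, add a trace on which the fresh proposition holds exactly at position $|u|+i\ell$. This is done with a copy of the initial state and one new branch. A fixed sentence selects a trace of $\mathit{Num}$ whose first break is at that position, and states that the machine with this number halts. ∎

## 8 Conclusion

Under the closed-world semantics, the growth of a finite Kripke structure determines whether Hyper²LTL model checking on it is decidable and, if not, its degree of undecidability. The boundary lies between linear and quadratic growth, and it is the same for the fixpoint fragment. On the decidable side, we determined the complexity in the combined size of model and formula, including the acyclic case left open in [12].

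The lower bound of Theorem 4 varies the structure. We have not determined the exact complexity of the fixpoint fragment on a single fixed structure of linear growth.

## A Appendix: Proofs for Section 2

**Proof of Lemma 1.** The subset construction gives a partial deterministic automaton of exponential size whose infinite runs read exactly the words of $T$. All its states are reachable and have an outgoing transition. The value $g_K(m)$ is its number of runs of length $m$.

Suppose that some state has two transitions that stay in its strongly connected component. Extend both to cycles through that state, and repeat the cycles until they have equal length. Their labels $x$ and $v$ begin with different letters. If $u$ leads to the state, then $u\{x,v\}^\omega\subseteq T$. The growth is exponential, and (b)–(d) hold with $y=z=x$ and $v'=v$.

Otherwise, every nontrivial component is a simple cycle. Each infinite run eventually stays in one of them, so all traces are ultimately periodic. Let $d+1$ be the largest number of these cycles that one run can visit. A run of length $m$ is determined by one of finitely many routes and by the numbers of full turns in at most $d+1$ cycles. The last of these numbers is determined by the others and by $m$. Hence $g_K(m)=O(m^d)$. Varying the first $d$ numbers along a route through $d+1$ cycles gives $\Omega(m^d)$ runs.

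If $d\ge2$, take such a route. Let $x$ and $y$ label its first two cycles, read from the states where the route leaves them. Let $u$ lead to the first of these states, $v$ from the first to the second, and $v'$ from the second to a further cycle, labeled $z$. Determinism gives $x[0]\ne v[0]$ and $y[0]\ne v'[0]$. Replacing $x,y,z$ by powers makes their lengths equal, which proves (c). The same argument with two cycles proves (b) for $d\ge1$.

Finitely many distinct traces are always separated by their prefixes of some length, so $g_K$ is bounded iff $T$ is finite. The case and the value of $d$ can be read off the graph of components. ∎

**Proof of Lemma 2.** Put $k=\nu(|w|)$. We may assume that the alternating machine branches at most two ways and halts within its time bound on every branch. We treat the case where its first block is existential. The other is dual.

Consider a deterministic one-tape machine $\mathcal M$ with $w$ on its first track and an infinite bit string on its second. It simulates one branch, reading the $j$-th choice of block $s$ from cell $(j-1)k+s$. It halts within time $\exp_h(\mathrm{poly}(|w|))$ whatever the bits are.

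Given sets $X_1,\dots,X_k$, let a cell $c\equiv s\pmod k$ carry 1 iff $c\in X_s$. Then $w\in\mathcal L$ iff $\exists X_1\forall X_2\dots Q X_k$ such that $\mathcal M$ accepts.

Choose $p$ so that, for all $B\ge\exp_h(p(|w|))$, the number $R=\lfloor\sqrt B\rfloor$ exceeds $|w|$, $k$, and the running time of $\mathcal M$. The number $R$ is definable in $\mathfrak A(B,w)$. For $1\le c,j\le R$, let the element $(j-1)R+c$ stand for cell $c$ at time $j$. A fixed tuple $\bar Y$ of sets describes the tape contents, head position, and state, with the halting configuration repeated.

A first-order formula of size polynomial in $k$ states that the first row matches $I_0,I_1,X_1,\dots,X_k$, that each further row follows from the preceding one, and that an accepting state occurs. Prefixing it with $\exists X_1\forall X_2\dots QX_k\,\exists\bar Y$ gives $\theta_w$, which depends on $w$ only through $k$. ∎
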